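\documentclass[12pt]{article}

\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ball}{\mathcal{T}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\RE}{Re}

\begin{document}
\title{Global observers on linear Lie groups with exactly linearizable
  estimation error dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
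  This paper considers a chain of $d$ integrators with known input, whose
  first state evolves on a linear Lie group and is measured without noise.
  Koldychev and Nielsen gave local observers for this system, with
  logarithmic error dynamics that are linear for $d=1$ and approximately
  linear for $d\geq2$. For every group, every $d$ and every Hurwitz
  polynomial of degree $d$, we construct a smooth observer whose estimation
  error, multiplied by a matrix that the observer computes, satisfies
  exactly the linear time-invariant equation defined by that polynomial. The
  matrix is initialized in, and never leaves, an arbitrarily small
  prescribed ball around the identity. All other initial conditions are
  arbitrary, and no signal is assumed bounded. The matrix cannot be constant
  if $d\geq2$ and the Lie algebra is not abelian. We also settle the
  conjecture of Koldychev and Nielsen on their passive observer. For
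  $d\geq3$, that observer converges locally exponentially along all smooth
  trajectories with bounded input and relatively compact group state if and
  only if the Lie algebra is nilpotent. We give the corresponding criterion
  for $d=2$. On $\mathrm{SO}(3)$ the conjecture fails for every $d\geq2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Observers on Lie groups are used to estimate the attitude, pose and velocity
of rigid bodies. Much of the theory builds on the complementary filters
of~\cite{MHP} and the invariant and gradient-like observers
of~\cite{BMR,LTM}. Biased velocity measurements are treated in~\cite{KTML}
and second order kinematics in~\cite{NGHM}. The error equations of these
observers are in general nonlinear, so the poles chosen by the designer
describe only the response to small errors.

Koldychev and Nielsen~\cite{KN} used the matrix logarithm to obtain a linear
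error equation, near zero error, when the whole state lies in the group and is
measured. They also studied chains of $d\geq2$ integrators in which only the
group state is measured. For these they proposed a direct and a passive
observer. They proved local exponential stability of the direct observer,
whose logarithmic error equation retains a nonlinear term, and conjectured it
for the passive observer. (Hartman's theorem~\cite{Har} removes the nonlinear
term near zero error, but through a $C^1$ change of coordinates that is not
explicit.) Barrau and Bonnabel~\cite{BB} later proved that the logarithmic
error of any group-affine system propagates linearly in the absence of a
correction term.

Several global designs have appeared since. For the angular velocity of a
rigid body there are a hybrid observer~\cite{BAT} and a continuous
observer~\cite{Sar}, both under a bound on the velocity. For general matrix
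groups the closest results are those of Chang~\cite{Cha} and of Shanbhag and
Chang~\cite{SC}, who estimate the state and a constant velocity bias in the
ambient space of matrices. They assume that the velocity, the state and its
inverse are bounded, and their error equations are time-varying, with
coefficients that depend on the trajectory. Liu and Shen~\cite{LS} embed a
class of systems on groups into linear time-varying systems; their guarantee
is semi-global when a bias is estimated. We know of no design for an
unmeasured velocity on a general group that is global and has an exactly
linear, time-invariant closed-loop error equation.

In this paper we give such a design. The main result,
Theorem~\ref{thm:main}, holds for every linear Lie group, every $d\geq1$ and
every choice of stable poles. If $A$ is the companion matrix with these poles,
the estimation error $e$ satisfies
\[
  T(t)e(t)=\exp(tA)\,T(0)e(0),\qquad \|T(t)-I\|<\varepsilon,\qquad t\geq0,
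\]
and $T(t)\to I$ exponentially. Here $\varepsilon\in(0,1)$ is prescribed and
$T$ is a state of the observer. It must start in a fixed ball, and $T(0)=I$ is
always allowed. The input and all other initial conditions are arbitrary. Thus
the exact linearity of~\cite{KN} extends from $d=1$ to all $d$, and from local
to global. The price is a larger observer. Proposition~\ref{prop:nogo} shows
that $T$ cannot be constant when $d\geq2$ and the Lie algebra is not abelian.

The design borrows several ideas. Working in the ambient space
follows~\cite{Cha,Sar}. Adding to an observer state a function of the output
and of a filtered output is a device of immersion and invariance
design~\cite{KSA,AOV}. The equation for $T$ is the time-varying form of
Luenberger's Sylvester equation~\cite{Lue,AABD,BA}. In~\cite{AABD,BA},
injectivity of the transformation is obtained after a transient, from
observability assumptions. Our contribution is to enforce it by feedback: the
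gain of the output filter grows as $T$ approaches the boundary of its ball, in
the manner of funnel control~\cite{IRS}, and we prove that the boundary is
never reached.

The second result, Theorem~\ref{thm:passive}, determines the pairs of a group
and an order $d\geq2$ for which the passive observer of~\cite{KN} converges
locally along all bounded trajectories. For the remaining pairs, no smooth
innovation that depends only on the left-invariant output error can repair it.
The observers are defined in Section~\ref{sec:proposed}. The differential
equations behind both theorems are studied in Section~\ref{sec:ODE}, the
theorems are proved in Section~\ref{sec:errordyn}, and
Section~\ref{sec:examples} specializes them to $\mathrm{SO}(3)$.

\section{Motivation}
\label{sec:motivation}

Consider a rotating body with $\dot R=R\omega$, $\dot\omega=u$, where
$R\in\mathrm{SO}(3)$ and $u$ are measured. Under the direct observer
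of~\cite{KN}, the errors $e_1=\log(R^{-1}\hat R)$ and $e_2=\hat\omega-\omega$
satisfy
\[
  \dot e_1=e_2-a_1e_1-\tfrac12[e_1,e_2]+\cdots,\qquad \dot e_2=-a_0e_1 .
\]
There are two difficulties. The commutator terms couple the modes that the
designer has assigned, and a large velocity error drives $R^{-1}\hat R$ out of
the domain of the logarithm.

However, the commutator terms are linear in the unknown $e_2$, with measured
coefficients. An observer can therefore compute a linear change of coordinates
that removes them. The task is to keep this change of coordinates invertible,
however large $e_2$ is.

\section{Notation and Preliminaries}
\label{sec:notation}

A linear Lie group $G$ is a closed subgroup of $\mathrm{GL}(n,\Real)$. Its Lie
algebra is $\g$, of dimension $m\geq1$, its identity component is $G^\circ$,
and $\ad_\omega v=[\omega,v]$. We give $\Real^{n\times n}$ the Frobenius inner
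product and norm, and write $\pi$ for the orthogonal projection onto $\g$. The
space $V\coloneqq\g^d$ has the product inner product, and $\End(V)$ has the
induced operator norm. The identity of $G$ is $I_n$; other identity operators
are written $I$.

Let $p(s)=s^d+a_{d-1}s^{d-1}+\cdots+a_0$ be a real Hurwitz polynomial. For
$e=(e_1,\ldots,e_d)\in V$ and $v\in\g$, put
\[
  Ne\coloneqq(e_2,\ldots,e_d,0),\qquad Ce\coloneqq e_1,\qquad
  Kv\coloneqq(a_{d-1}v,\ldots,a_0v).
\]
The operator $A\coloneqq N-KC$ has characteristic polynomial $p^m$.

The following standard facts are needed only for passive observers.
\begin{itemize}
\item[(F1)] (Burnside, see~\cite{RR}.) A unital algebra of operators on a
  finite-dimensional complex space $Q$ with no nontrivial invariant subspace
  equals $\End(Q)$.
\item[(F2)] (Borel~\cite{Bor}.) A connected solvable complex linear algebraic
  group acting algebraically on a nonempty projective variety has a fixed
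  point.
\item[(F3)] (Engel, see~\cite{Kna}.) The algebra $\g$ is nilpotent if and only
  if every $\ad_\omega$ is nilpotent. In that case all $\ad_\omega$ are
  strictly upper triangular in a common basis.
\item[(F4)] (See~\cite{Kna,HN}.) One has $\g=\mathfrak s+\mathfrak r$, where
  $\mathfrak s$ is a semisimple subalgebra and $\mathfrak r$ is the radical.
  The radical acts by scalars in every finite-dimensional irreducible complex
  representation of $\g$. Either some $\ad_\omega$, $\omega\in\mathfrak s$,
  has a nonzero real eigenvalue, or every connected Lie group with Lie algebra
  $\mathfrak s$ is compact. In the second case every finite-dimensional
  complex representation of $\mathfrak s$ is skew-Hermitian in a suitable
  basis.
\item[(F5)] (See~\cite{HN,BtD}.) A connected Lie group deformation retracts
  onto a maximal compact subgroup, in which every loop is homotopic to a loop
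  in a maximal torus. Hence every loop in $G^\circ$ is homotopic to a loop
  $\theta\mapsto\exp(\theta\omega)$, $0\leq\theta\leq1$.
\end{itemize}

\section{Problem Statements}

For $d\geq1$, consider the system
\begin{equation}
  \dot X=Xx_2,\qquad \dot x_i=x_{i+1}\quad(2\leq i\leq d),\qquad Y=X,
  \label{eq:plant}
\end{equation}
where $X\in G$, $x_i\in\g$, and $x_{d+1}\coloneqq u$ is a known, locally
integrable, $\g$-valued input. Solutions exist for all $t\geq0$. The case
$d=1$, namely $\dot X=Xu$, is the full state problem of~\cite{KN}, and the
case $d\geq2$ is the partial state problem.

\begin{problem}
  Given $p$ and $\varepsilon\in(0,1)$, design a smooth time-invariant observer
  with estimates $\hat X\in G$, $\hat x_i\in\g$, that computes an operator $T$
  with $\|T-I\|<\varepsilon$, such that the product $\eta$ of $T$ and the
  estimation error satisfies $\dot\eta=A\eta$ for all $t\geq0$. This must hold
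  for all inputs, and from every point of the state spaces of the system and
  the observer.
  \label{prob:linear}
\end{problem}

\begin{definition}
  A trajectory of~\eqref{eq:plant} is \emph{bounded} if $u$ is smooth and $u$,
  $X$ and $X^{-1}$ are bounded on $[0,\infty)$.
\end{definition}

As in~\cite{KN}, the velocity $x_2$ is not required to be bounded. We impose
boundedness on one trajectory at a time. On a compact group, both this
condition and the standing assumptions of~\cite{KN} hold for every smooth
bounded input.

\begin{problem}
  For $d\geq2$, find the groups on which a passive observer, as defined in
  Section~\ref{sec:passive}, converges locally exponentially along every
  bounded trajectory.
  \label{prob:passive}
\end{problem}

\section{Proposed observers}
\label{sec:proposed}

\subsection{A global direct observer}
\label{sec:direct}

Choose $\lambda>0$ such that all roots of $p$ have real part less than
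$-\lambda$, and choose $k_0>\lambda$. On $\End(V)$ let
$\mathcal LU\coloneqq AU-UN$, so that
$\exp(t\mathcal L)U=\exp(tA)U\exp(-tN)$. Since $N$ is nilpotent,
\begin{equation}
  \|\exp(t\mathcal L)\|=O(\ee^{-\lambda't})\quad\text{for some }
  \lambda'>\lambda .
  \label{eq:Ldecay}
\end{equation}
Define a Euclidean norm on $\End(V)$ by
\[
  |U|_*^2\coloneqq c_0\int_0^\infty\ee^{2\lambda t}
  \tr\!\left((\exp(t\mathcal L)U)^\top\exp(t\mathcal L)U\right)dt .
\]
The integral of the time derivative of the integrand is $-\tr(U^\top U)$.
Hence, taking $c_0$ and then $c$ large enough,
\begin{equation}
  \langle U,\mathcal LU\rangle_*\leq-\lambda|U|_*^2,\qquad
  \|U\|\leq|U|_*\leq c\|U\| .
  \label{eq:norm}
\end{equation}
Let $\Ball\coloneqq\{T\in\End(V):|T-I|_*<\varepsilon\}$. Every $T\in\Ball$ is
invertible. On $\Ball$ define
\[
  \sigma(T)\coloneqq1-\frac{|T-I|_*^2}{\varepsilon^2},\qquad
  k(T)\coloneqq\frac{k_0}{\sigma(T)},\qquad
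  \col(L_1,\ldots,L_d)\coloneqq T^{-1}K .
\]
For $F\in\Real^{n\times n}$, define $\Delta(F)\in\End(V)$ by
\[
  \Delta(F)e\coloneqq(\pi(e_2F),0,\ldots,0),
\]
with the convention $e_2=0$ if $d=1$. Note that $\|\Delta(F)\|\leq\|F\|$.

The observer has state
$(Z,w,\hat x_2,\ldots,\hat x_d,T)\in\Real^{n\times n}\times\g^d\times\Ball$.
From its state and the measurement it forms
\begin{equation}
  F\coloneqq Y^{-1}Z-I_n,\qquad e_1\coloneqq w+\pi(F),\qquad
  \hat X\coloneqq Y\exp(e_1)\in G .
  \label{eq:output}
\end{equation}
With $\hat x_{d+1}\coloneqq u$, its dynamics are
\begin{equation}
\begin{aligned}
  \dot Z&=Y\hat x_2Y^{-1}Z-k(T)(Z-Y)\\
  \dot w&=k(T)\pi(F)-L_1e_1\\
  \dot{\hat x}_i&=\hat x_{i+1}-L_ie_1,\qquad 2\leq i\leq d\\
  \dot T&=AT-T\left(N+\Delta(F)\right)+KC .
\end{aligned}
\label{eq:observer}
\end{equation}
The right-hand side is rational, and no logarithm is evaluated. The term
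$Y\hat x_2Y^{-1}Z$ is the direct synchronization term of~\cite{MHP,KN}.

The estimate $\hat X$ depends on the current measurement, but at $Z=Y$, $w=0$
only to second order. Indeed, replacing $Y$ by $Y\exp(v)$ there gives
$e_1=-v+O(\|v\|^2)$, which changes $\hat X$ by $O(\|v\|^2)$.

\subsection{Passive observers}
\label{sec:passive}

For $d\geq2$, a \emph{passive observer} is a system of the form
\begin{equation}
\begin{aligned}
  \dot{\hat X}&=\hat X\hat x_2-\hat X\kappa_1(Y^{-1}\hat X)\\
  \dot{\hat x}_i&=\hat x_{i+1}-\kappa_i(Y^{-1}\hat X),\qquad 2\leq i\leq d,
\end{aligned}
\label{eq:passive}
\end{equation}
where $\hat x_{d+1}=u$ and each $\kappa_i$ is a smooth map from a
neighbourhood of $I_n$ in $G$ to $\g$ with $\kappa_i(I_n)=0$. The choice
$\kappa_i=a_{d-i}\log$ is the passive Lie group partial state observer
(passive LPSO) of~\cite{KN}. Its local exponential convergence, when $X$ is
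bounded, is conjectured in~\cite[Section 8.2.2]{KN}.

\section{Estimation Error Functions}

For both kinds of observer, the estimation error is a vector
$e=(e_1,\ldots,e_d)\in V$ with
\[
  X^{-1}\hat X=\exp(e_1),\qquad e_i=\hat x_i-x_i\quad(2\leq i\leq d).
\]
For~\eqref{eq:observer}, $e_1$ is given by~\eqref{eq:output}. It is defined
everywhere, and when it is small it is the principal logarithm of
$X^{-1}\hat X$, that is, the log left-invariant error of~\cite{KN}.
For~\eqref{eq:passive} we use the principal logarithm. In both cases
\begin{equation}
  \|\hat X-X\|\leq\|X\|\left(\ee^{\|e_1\|}-1\right).
  \label{eq:ambient}
\end{equation}

\begin{definition}
  A passive observer \emph{converges along} a trajectory of~\eqref{eq:plant}
  if there are $\delta,M,\alpha>0$, which may depend on the trajectory, such
  that whenever $\|e(0)\|<\delta$ the error exists for all $t\geq0$ and
  $\|e(t)\|\leq M\ee^{-\alpha t}\|e(0)\|$.
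  \label{def:converge}
\end{definition}

\section{Differential Equations on Matrices}
\label{sec:ODE}

\subsection{A Differential Equation on $V\times\Real^{n\times n}\times\Ball$}

The analysis of~\eqref{eq:observer} leads to the autonomous system
\begin{equation}
\begin{aligned}
  \dot e&=\left(N+\Delta(F)-T^{-1}KC\right)e\\
  \dot F&=e_2(I_n+F)-k(T)F\\
  \dot T&=AT-T\left(N+\Delta(F)\right)+KC .
\end{aligned}
\label{eq:basic}
\end{equation}

\begin{lemma}
  Along every solution of~\eqref{eq:basic}, $\eta\coloneqq Te$ satisfies
  $\dot\eta=A\eta$. Every solution exists for all $t\geq0$ and stays in a
  compact subset of $V\times\Real^{n\times n}\times\Ball$. Moreover, $F(t)$
  and $T(t)-I$ are $O(\ee^{-\lambda t})$.
  \label{lem:basic}
\end{lemma}

\begin{proof}
  Consider a solution on its maximal interval $[0,t^*)$. By the product rule,
  \[
    \dot\eta=\left(AT-T(N+\Delta(F))+KC\right)e
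    +\left(T(N+\Delta(F))-KC\right)e=A\eta .
  \]
  Since $\|T-I\|<\varepsilon$ on $\Ball$, there is a constant $M_0$ such that,
  on $[0,t^*)$,
  \begin{equation}
    \|e(t)\|\leq\frac{1+\varepsilon}{1-\varepsilon}\|\exp(tA)\|\,\|e(0)\|
    \leq M_0\ee^{-\lambda t}\|e(0)\| .
    \label{eq:ebound}
  \end{equation}

  Next we show that $F$ is bounded and that $T$ stays away from the boundary
  of $\Ball$. Let $U\coloneqq T-I$. Because $A-N+KC=0$,
  \begin{equation}
    \dot U=\mathcal LU-T\Delta(F).
    \label{eq:U}
  \end{equation}
  By~\eqref{eq:norm} and $\|T\|\leq2$,
  \[
    \frac{d}{dt}|U|_*^2\leq-2\lambda|U|_*^2+4c|U|_*\|F\|
    \leq\frac{2c^2}{\lambda}\|F\|^2 .
  \]
  Thus $-\dot\sigma\leq\mu\|F\|^2$, where
  $\mu\coloneqq2c^2/(\lambda\varepsilon^2)$. Define
  \[
    W\coloneqq\frac12\|F\|^2+\frac{k_0}{\mu}\ln\frac1{\sigma(T)} .
  \]
  Both terms are nonnegative, and the sublevel sets of $W$ in
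  $\Real^{n\times n}\times\Ball$ are compact. The damping of $F$ compensates
  for any growth of the second term:
  \begin{align*}
    \dot W&=\langle F,e_2+e_2F\rangle-\frac{k_0}{\sigma}\|F\|^2
    -\frac{k_0}{\mu}\frac{\dot\sigma}{\sigma}\\
    &\leq\|e\|\left(\|F\|+\|F\|^2\right)\leq3\|e\|(1+W).
  \end{align*}
  By~\eqref{eq:ebound} and Gronwall's inequality,
  \[
    1+W(t)\leq(1+W(0))\exp\left(3M_0\|e(0)\|/\lambda\right).
  \]
  The solution therefore stays in a compact set, and $t^*=\infty$.

  It follows that $e_2(I_n+F)=O(\ee^{-\lambda t})$. Since the scalar $k(T)$ is
  at least $k_0>\lambda$, variation of constants gives
  $F=O(\ee^{-\lambda t})$. Then~\eqref{eq:Ldecay} and~\eqref{eq:U} give
  $U=O(\ee^{-\lambda t})$.
\end{proof}

\subsection{A Differential Equation Driven by the Adjoint Representation}

The analysis of~\eqref{eq:passive} leads to the equation
\begin{equation}
  \dot e=\left(H-\diag(\ad_{x_2(t)},0,\ldots,0)\right)e+\mathcal R(e),
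  \qquad H=N-JC,
  \label{eq:perr}
\end{equation}
where $J=\col(J_1,\ldots,J_d)$ with $J_i\in\End(\g)$, and $\mathcal R$ is
smooth near $0$, independent of $t$, and $O(\|e\|^2)$. We first study its
linear part when $x_2=\dot\theta(t)\omega$ for a real function $\theta$. Write
$S=\ad_\omega$ and complexify, to obtain
\begin{equation}
  \dot z=(H-\dot\theta B)z,\qquad B\coloneqq\diag(S,0,\ldots,0),\qquad
  z\in\Complex^{md}.
  \label{eq:z}
\end{equation}
In the variable $\zeta=\exp(\theta B)z$ this reads
\begin{equation}
  \dot\zeta=H_{\theta(t)}\zeta,\qquad
  H_\theta\coloneqq\exp(\theta B)H\exp(-\theta B).
  \label{eq:zeta}
\end{equation}

\begin{lemma}
  Let $H$ be Hurwitz. Suppose that $S$ has $r$ nonzero eigenvalues, counted
  with multiplicity, of which $r_0$ are purely imaginary. If $(d-1)r>r_0$,
  then for some smooth periodic $\theta$ equation~\eqref{eq:z} has a Floquet
  multiplier of modulus greater than one.
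  \label{lem:floquet}
\end{lemma}

\begin{proof}
  Let $\Sigma$ be the semigroup generated by the matrices $\exp(tH_\theta)$,
  $t\geq0$, $\theta\in\Real$. Each element of $\Sigma$ other than $I$ is the
  monodromy matrix of~\eqref{eq:zeta} for a periodic step function $\theta$.
  Mollifying $\theta$ changes the coefficients of~\eqref{eq:zeta} arbitrarily
  little in $L^1$ over a period, and hence changes the monodromy matrix
  arbitrarily little. For smooth periodic $\theta$, equations~\eqref{eq:z}
  and~\eqref{eq:zeta} have the same multipliers. It is therefore enough to
  assume that every element of $\Sigma$ has spectral radius at most one, and
  to deduce that $(d-1)r\leq r_0$.

  Take a maximal chain of subspaces of $\Complex^{md}$ invariant under both
  $H$ and $B$, and let $Q$ be one of the successive quotients. In Steps 1
  and~2, the symbols $H$, $B$, $H_\theta$ and $\Sigma$ refer to the induced
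  operators on $Q$. On $Q$, the operators $H$ and $B$ have no nontrivial
  common invariant subspace.

  \emph{Step 1: $\Sigma$ is bounded, and $B$ is diagonalizable with
    eigenvalues of equal real part.} For $0<j<\dim Q$, the $\Sigma$-invariant
  subspaces of dimension $j$ are those invariant under every $H_\theta$. They
  form a closed subvariety of a Grassmannian. This subvariety is preserved by
  the group $\{\exp(\theta B):\theta\in\Real\}$, and hence by its Zariski
  closure, which is connected and commutative. If it were nonempty, (F2) would
  give a nontrivial subspace invariant under $H$ and $B$. So it is empty, and
  by (F1) the semigroup $\Sigma$ contains a basis $\{\Psi_l\}$ of $\End(Q)$.

  We now use a classical trace argument, see~\cite{RR}. For $\Psi\in\Sigma$ we
  have $|\tr(\Psi\Psi_l)|\leq\dim Q$ for every $l$. The trace form is
  nondegenerate, so $\Sigma$ is bounded. Conjugation by $\exp(\theta B)$
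  preserves $\Sigma$, which spans $\End(Q)$. The norm of this conjugation,
  namely $\|\exp(\theta B)\|\,\|\exp(-\theta B)\|$, is thus bounded in
  $\theta$. This excludes eigenvalues with different real parts, and then also
  nontrivial Jordan blocks.

  \emph{Step 2: an order of vanishing.} By Step 1, $Q=\ker B\oplus\im B$. Let
  $P$ be the projection onto $\ker B$ along $\im B$, let
  $r_Q\coloneqq\dim\im B$, and let $H^0\coloneqq PH|_{\ker B}$. As a
  polynomial in $\Omega$, $\det(sI-H+\Omega B)$ has degree $r_Q$ and leading
  coefficient
  \[
    \det(B|_{\im B})\det(sI-H^0).
  \]
  Let $\nu_Q$ be the order of vanishing of this coefficient at $s=0$. We claim
  that $\nu_Q$ is at most the number of nonzero purely imaginary eigenvalues
  of $B$ on $Q$.

  If $\ker B=0$, then $\nu_Q=0$. Otherwise all eigenvalues of $B$ are
  imaginary, by Step 1, and the mean
  $\bar H\coloneqq\lim_{\tau\to\infty}\tau^{-1}\int_0^\tau H_\theta\,d\theta$
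  exists. For $v\in\ker B$, the vector $H_\theta v=\exp(\theta B)Hv$ has mean
  $PHv$, so $\bar H$ restricts to $H^0$ on $\ker B$. Since $\bar H$ lies in
  the closed convex hull of the $H_\theta$, the Lie product formula puts
  $\exp(t\bar H)$ in the closure of $\Sigma$ for all $t\geq0$. Thus
  $\exp(tH^0)$ is bounded for $t\geq0$, and $\nu_Q=\dim\ker H^0$. The operator
  $H$ is invertible and maps $\ker H^0$ into $\im B$. Hence $\nu_Q\leq r_Q$,
  which proves the claim.

  \emph{Step 3: counting.} Multiply the determinants over all the quotients.
  On $\Complex^{md}$, the polynomial $\det(sI-H+\Omega B)$ has degree
  $\sum_Qr_Q=r$ in $\Omega$, and its leading coefficient vanishes at $s=0$ to
  order $\sum_Q\nu_Q\leq r_0$. On the other hand, the block companion form
  gives
  \[
    \det(sI-H+\Omega B)=
    \det\Bigl(s^dI+\Omega s^{d-1}S+\sum_{i=1}^ds^{d-i}J_i\Bigr),
  \]
  so the coefficient of $\Omega^r$ is divisible by $s^{(d-1)r}$. Therefore
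  $(d-1)r\leq r_0$.
\end{proof}

\begin{lemma}
  Let $d=2$ and $S\neq0$, and suppose that $\exp(\theta S)$ is periodic in
  $\theta$. If $\theta(t)=t^2/2$, then for every $\alpha>0$
  equation~\eqref{eq:z} has a solution that is not $O(\ee^{-\alpha t})$.
  \label{lem:spin}
\end{lemma}

\begin{proof}
  The matrix $H_\theta$ is periodic in $\theta$. Let $\bar H$ be its mean and
  $\Gamma(\theta)$ a periodic antiderivative of $H_\theta-\bar H$. The matrix
  $S$ is diagonalizable with imaginary spectrum, so $Sv=\mathrm i\beta v$ for
  some $v\neq0$ and some real $\beta\neq0$. Then
  $H_\theta(0,v)=(\ee^{\mathrm i\beta\theta}v,0)$, so $y_0\coloneqq(0,v)$ lies
  in $\ker\bar H$. For large $t$, the substitution
  $\zeta=(I+\Gamma(t^2/2)/t)y$ turns~\eqref{eq:zeta} into
  \[
    \dot y=\left(\bar H+O(1/t)\right)y,
  \]
  and the norms of $y$ and $z$ are comparable.

  Choose $\gamma\in(0,\alpha)$ so that $\bar H+\gamma I$ has no imaginary
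  eigenvalue. Solving Lyapunov equations on its stable and unstable subspaces
  gives a Hermitian $\Pi$ for which
  $(\bar H+\gamma I)^*\Pi+\Pi(\bar H+\gamma I)$ is positive definite.
  Evaluating this form at $y_0$ shows that $y_0^*\Pi y_0>0$. There is a $t_0$
  such that $\ee^{2\gamma t}y^*\Pi y$ is nondecreasing on $[t_0,\infty)$ for
  every solution. The solution with $y(t_0)=y_0$ is therefore bounded below in
  norm by a positive multiple of $\ee^{-\gamma t}$.
\end{proof}

We turn to sufficient conditions for stability of~\eqref{eq:perr}. They
involve two properties of the group:
\begin{itemize}
\item[(R)] for every $\omega\in\g$, all eigenvalues of $\ad_\omega$ have zero
  real part;
\item[(C)] $\ad_\omega=0$ whenever $\theta\mapsto\exp(\theta\omega)$ is
  periodic, that is, every circle subgroup is central in $G^\circ$.
\end{itemize}

\begin{lemma}
  If \textup{(R)} holds, the complexification of $\g$ has a basis in which all
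  $\ad_\omega$ are block upper triangular with skew-Hermitian diagonal blocks
  $\rho_j(\omega)$. If \textup{(C)} also holds and $d=2$, then each
  $\rho_j(x_2(t))$ is bounded along every bounded trajectory.
  \label{lem:structure}
\end{lemma}

\begin{proof}
  Take a composition series of the complexified adjoint representation. By (R)
  and (F4), on each quotient $\mathfrak r$ acts by imaginary scalars, and
  $\mathfrak s$ acts by skew-Hermitian matrices in a suitable basis. This
  proves the first statement.

  Assume (C). If $\mathfrak s\neq0$, it generates a compact subgroup of $G$,
  which contains a circle with generator in $\mathfrak s$. Since $\mathfrak s$
  has trivial centre, this contradicts (C). So $\mathfrak s=0$ and
  $\rho_j=\mathrm i\beta_j$, where $\beta_j:\g\to\Real$ is linear and vanishes
  on $[\g,\g]$. The left-invariant one-form on $G^\circ$ defined by $\beta_j$
  is therefore closed. By (C), its integral over each loop in (F5) is zero, so
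  it equals $d\varphi$ for a smooth $\varphi:G^\circ\to\Real$.

  Along a bounded trajectory, $X(0)^{-1}X(t)$ stays in a compact subset of
  $G^\circ$. Thus $f(t)\coloneqq\varphi(X(0)^{-1}X(t))$ is bounded, and so is
  $\ddot f=\beta_j(u)$. By Taylor's formula,
  $|\dot f|\leq2\sup|f|+\frac12\sup|\ddot f|$, and $\dot f=\beta_j(x_2)$.
\end{proof}

The quadratic form in the next proof is of the kind used for bias observers,
see for example~\cite{Cha}.

\begin{lemma}
  Let $H=A$, and let $x_2$ come from a trajectory of~\eqref{eq:plant} with
  bounded input. Suppose that either $\g$ is nilpotent, or $d=2$,
  \textup{(R)} holds and all $\rho_j(x_2(t))$ are bounded. Then the solutions
  of~\eqref{eq:perr} satisfy the estimate in Definition~\ref{def:converge}.
  \label{lem:stable}
\end{lemma}

\begin{proof}
  Use the basis from (F3) or from Lemma~\ref{lem:structure}, and group the
  coordinates of $e_1,\ldots,e_d$ that belong to the same block. The linear
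  part of~\eqref{eq:perr} becomes block triangular. In the nilpotent case each
  diagonal block is the companion matrix of $p$. In the other case each
  diagonal system has the form
  \[
    \dot z_1=-(a_1I+\rho(t))z_1+z_2,\qquad \dot z_2=-a_0z_1,
  \]
  with $a_0,a_1>0$ and $\rho$ skew-Hermitian and bounded. The form
  $a_0\|z_1\|^2+\|z_2\|^2-2\gamma\RE(z_1^*z_2)$ has derivative
  \[
    -2a_0(a_1-\gamma)\|z_1\|^2-2\gamma\|z_2\|^2
    +2\gamma\RE\left(z_2^*(a_1I+\rho)z_1\right).
  \]
  For small $\gamma>0$ the form is positive definite, and its derivative is
  negative definite uniformly in $t$. So in both cases the diagonal systems
  are uniformly exponentially stable.

  Since $u$ is bounded, $x_2$ and the off-diagonal blocks are
  $O((1+t)^{d-1})$. Solving the triangular system one block at a time, and
  using $1+t\leq(1+s)(1+t-s)$, we find positive constants such that the
  transition matrix satisfies
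  \[
    \|\Phi(t,s)\|\leq c_1(1+t)^\ell\ee^{-2\alpha(t-s)}
    \leq c_2(1+s)^\ell\ee^{-\alpha(t-s)},\qquad t\geq s\geq0 .
  \]
  Let $b(t)\coloneqq\sup_{0\leq s\leq t}\ee^{\alpha s}\|e(s)\|$. While $e$
  stays in a fixed small ball, variation of constants gives
  \[
    b(t)\leq c_2\|e(0)\|+c_3b(t)^2\int_0^\infty(1+s)^\ell\ee^{-\alpha s}ds .
  \]
  For small $e(0)\neq0$, this prevents the continuous function $b$ from
  reaching the value $2c_2\|e(0)\|$. The solution therefore stays in the ball,
  exists for all $t\geq0$, and satisfies the estimate with $M=2c_2$.
\end{proof}

\section{Estimation Error Dynamics}
\label{sec:errordyn}

\subsection{Direct Observer}

Apply the observer~\eqref{eq:observer} to~\eqref{eq:plant}. Since $Y=X$ and
$I_n+F=X^{-1}Z$,
\[
  \dot F=-x_2(I_n+F)+\hat x_2(I_n+F)-k(T)F=e_2(I_n+F)-k(T)F .
\]
The terms containing $k(T)$ cancel in the derivative of $e_1=w+\pi(F)$. With
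$e_{d+1}=0$, this leaves
\[
  \dot e_1=e_2+\pi(e_2F)-L_1e_1,\qquad
  \dot e_i=e_{i+1}-L_ie_1\quad(2\leq i\leq d).
\]
Hence $(e,F,T)$ satisfies~\eqref{eq:basic}, whatever the input and the
trajectory. This leads to our main result, which solves
Problem~\ref{prob:linear}.

\begin{theorem}
  Let $G$ be a linear Lie group, $d\geq1$, $p$ a monic Hurwitz polynomial of
  degree $d$, and $\varepsilon\in(0,1)$. Choose $\lambda$, $k_0$ and $\Ball$
  as in Section~\ref{sec:direct}. For every locally integrable input, every
  initial state of~\eqref{eq:plant}, and every initial state
  of~\eqref{eq:observer} in $\Real^{n\times n}\times\g^d\times\Ball$, the
  solution exists for all $t\geq0$ and has the following properties.
  \begin{itemize}
  \item[(a)] $\|T(t)-I\|<\varepsilon$, and $\eta=Te$ satisfies
    $\dot\eta=A\eta$. In particular,
    \[
      \|e(t)\|\leq\frac{1+\varepsilon}{1-\varepsilon}\,
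      \|\exp(tA)\|\,\|e(0)\| .
    \]
  \item[(b)] The gain $k(T(t))$ is bounded, and $T-I$ and $X^{-1}Z-I_n$ are
    $O(\ee^{-\lambda t})$.
  \item[(c)] If $T(0)=I$, then
    \[
      \|e(t)-\exp(tA)e(0)\|\leq\delta(t)\,\|\exp(tA)e(0)\|,
    \]
    where $\delta(t)\leq\varepsilon/(1-\varepsilon)$ and
    $\delta(t)=O(\ee^{-\lambda t})$.
  \item[(d)] If $X$ is bounded, then $\|\hat X-X\|=O(\ee^{-\lambda t})$.
  \end{itemize}
  The bound on the gain and the implied constants in \textup{(b)} and
  \textup{(c)} depend only on the design and on $(e(0),F(0),T(0))$.
  \label{thm:main}
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:basic}, $(e,F,T)$ stays in a compact subset of
  $V\times\Real^{n\times n}\times\Ball$. The remaining observer states are
  $Z=X(I_n+F)$, $w=e_1-\pi(F)$ and $\hat x_i=x_i+e_i$. These are bounded on
  bounded intervals, so the solution exists for all $t\geq0$. Parts (a) and
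  (b) follow from Lemma~\ref{lem:basic} and~\eqref{eq:ebound}. If $T(0)=I$,
  then $e(t)=T(t)^{-1}\exp(tA)e(0)$, which gives (c) with
  \[
    \delta(t)=\|T(t)^{-1}-I\|\leq\frac{\|T(t)-I\|}{1-\varepsilon}.
  \]
  Part (d) follows from (a) and~\eqref{eq:ambient}. The last statement holds
  because~\eqref{eq:basic} is autonomous.
\end{proof}

Part (c) says more than a bound on the rate of decay. If $T(0)=I$ and $e(0)$
lies in a fast invariant subspace of $A$, then the error decays at the fast
rate, however large $e(0)$ is. The slow modes are never excited.

\begin{remark}
  Suppose that the first equation of~\eqref{eq:plant} is $\dot X=X(v+x_2)$,
  where $v$ is measured and locally integrable. Replacing $\hat x_2$ by
  $v+\hat x_2$ in the equation for $Z$ leaves~\eqref{eq:basic} unchanged, so
  Theorem~\ref{thm:main} still holds. With $d=2$ and $u=0$ this is the bias
  estimation problem of~\cite{Cha,SC}. Parts (a)--(c) need none of the
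  boundedness assumptions made there.
\end{remark}

If $T$ were a constant invertible operator, $e$ itself would satisfy a stable
linear equation. The next result rules this out for observers of any
dimension.

\begin{proposition}
  Let $d\geq2$. Consider a system $\dot\xi=f(\xi,Y,u)$ on a finite-dimensional
  manifold and a $C^2$ map $h(\xi,Y)\in V$, and put
  $e=h(\xi,X)-(0,x_2,\ldots,x_d)$. Suppose that $A'$ is invertible and that,
  for $u=0$, $\dot e=A'e$ holds on a nonempty open set of states
  $(\xi,X,x_2,\ldots,x_d)$. Then $\g$ is abelian.
  \label{prop:nogo}
\end{proposition}

\begin{proof}
  We may assume that the open set is a product. For $v\in\g$, let $D_v$ denote
  differentiation along the left-invariant vector field $X\mapsto Xv$. The
  hypothesis reads
  \[
    (\partial_\xi h)f+D_{x_2}h-(0,x_3,\ldots,x_{d+1})
    =A'h-A'(0,x_2,\ldots,x_d),\qquad x_{d+1}=0 .
  \]
  Comparing the terms that are linear in $x_2$ gives
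  $D_vh=-A'(0,v,0,\ldots,0)$ for all $v\in\g$. The right-hand side is
  constant, so $D_{[v,v']}h=D_vD_{v'}h-D_{v'}D_vh=0$. Since $A'$ is
  invertible, $[v,v']=0$.
\end{proof}

\subsection{Passive Observer}

Apply~\eqref{eq:passive} to~\eqref{eq:plant} and let $E=X^{-1}\hat X$. Then
\[
  \dot E=[E,x_2]+E\left(e_2-\kappa_1(E)\right),\qquad
  \dot e_i=e_{i+1}-\kappa_i(E)\quad(2\leq i\leq d).
\]
The logarithm commutes with conjugation, so its differential at $E$ maps
$[E,x_2]$ to $[\log E,x_2]=-\ad_{x_2}e_1$. The other terms do not involve the
trajectory. Thus $e$ satisfies~\eqref{eq:perr}, where $J_i$ is the
differential of $\kappa_i$ at $I_n$. For the passive LPSO, $H=A$. The
following theorem solves Problem~\ref{prob:passive}.

\begin{theorem}
  Let $G$ be a linear Lie group and $d\geq2$. The following are equivalent.
  \begin{itemize}
  \item[(a)] For every Hurwitz $p$, the passive LPSO converges along every
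    bounded trajectory.
  \item[(b)] Some passive observer~\eqref{eq:passive} converges along every
    bounded trajectory.
  \item[(c)] Either $d\geq3$ and $\g$ is nilpotent, or $d=2$ and \textup{(R)}
    and \textup{(C)} hold.
  \end{itemize}
  If \textup{(a)} and \textup{(b)} are restricted to bounded trajectories on
  which $x_2$ is also bounded, the equivalence holds with \textup{(C)} deleted
  from \textup{(c)}.
  \label{thm:passive}
\end{theorem}

\begin{proof}
  Clearly (a) implies (b). In both versions, (c) implies (a) by
  Lemmas~\ref{lem:structure} and~\ref{lem:stable}.

  Assume (b), in either version. Differentiating solutions with respect to
  $e(0)$ at $0$ shows that the estimate in Definition~\ref{def:converge}
  passes to the linear part of~\eqref{eq:perr}. The constant trajectory
  $X=I_n$ then shows that $H$ is Hurwitz. For $\omega\in\g$ and a smooth
  function $\theta$, the curve $X=\exp(\theta(t)\omega)$ is a trajectory with
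  $x_i=\theta^{(i-1)}\omega$ and $u=\theta^{(d)}\omega$. If $\theta$ is
  periodic, all these signals, and $X^{-1}$, are bounded. By
  Lemma~\ref{lem:floquet}, therefore,
  \[
    (d-1)r\leq r_0\leq r\qquad\text{for every }S=\ad_\omega .
  \]
  If $d\geq3$, then $r=0$ for every $\omega$, and $\g$ is nilpotent by (F3).
  If $d=2$, then $r=r_0$ for every $\omega$, which is (R). This completes the
  proof of the restricted version.

  Finally, let $d=2$ and suppose that $\omega$ violates (C). The trajectory
  $X=\exp(t^2\omega/2)$, with $u=\omega$, is bounded, and
  $\exp(\theta\ad_\omega)$ is periodic. By Lemma~\ref{lem:spin}, no passive
  observer converges along this trajectory. So the unrestricted version of (b)
  implies (C).
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Angular velocity estimation on $\mathrm{SO}(3)$}

Return to the system of Section~\ref{sec:motivation}, and identify $\g$ with
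$\Real^3$ in the usual way. With $E=Y^\top Z$, the map $v\mapsto\pi(vE)$ has
matrix $D=\frac12(\tr(E)I_3-E)$. If $T(0)=I$, the first block column of $T$
remains $\col(I_3,0)$, and only two $3\times3$ blocks need to be integrated:
\[
  \dot T_{12}=-a_1T_{12}+T_{22}-D,\qquad \dot T_{22}=-a_0T_{12}.
\]
The gains are $L_2=a_0T_{22}^{-1}$ and $L_1=a_1I_3-T_{12}L_2$. By
Theorem~\ref{thm:main}, $\eta_1=e_1+T_{12}e_2$ and $\eta_2=T_{22}e_2$ satisfy
\[
  \dot\eta_1=\eta_2-a_1\eta_1,\qquad \dot\eta_2=-a_0\eta_1
\]
for every initial attitude and angular velocity. These are the equations of
Section~\ref{sec:motivation} without the commutator terms.

\subsection{The passive observer on $\mathrm{SO}(3)$ and other groups}

The group $\mathrm{SO}(3)$ satisfies (R) but not (C), and its Lie algebra is
not nilpotent. It is compact, so the boundedness assumption of~\cite{KN} holds
automatically. By Theorem~\ref{thm:passive}, the conjecture of~\cite{KN} fails
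on this group for every $d\geq2$. It holds for $d=2$ along trajectories with
bounded angular velocity, which is the case simulated in~\cite{KN}.

For an explicit counterexample, take $d=3$, $p(s)=(s+1)^3$, $u=0$, and a
rotation at constant speed $\Omega>0$ about a fixed axis. The linear part
of~\eqref{eq:perr} is time-invariant, and its characteristic polynomial has
the factor
\[
  (s+1)^3+\mathrm i\Omega s^2 .
\]
A root $s=\mathrm i\nu$ with $\nu$ real requires $\nu^2=1/3$ and
$\Omega=8/\sqrt3$. As $\Omega\to\infty$, one root is asymptotic to
$\ee^{\mathrm i\pi/4}\Omega^{-1/2}$ and so lies in the open right half-plane.
By continuity of the roots, zero error is unstable for every
$\Omega>8/\sqrt3\approx4.62$.

The groups $\mathrm{SE}(2)$ and $\mathrm{SE}(3)$ fall in the same case of
Theorem~\ref{thm:passive} as $\mathrm{SO}(3)$. On $\mathrm{SL}(n,\Real)$ and
$\mathrm{GL}(n,\Real)$ with $n\geq2$, property (R) fails, so for every
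$d\geq2$ each passive observer fails to converge along some periodic
trajectory. On the Heisenberg group, the passive LPSO converges along every
bounded trajectory for every $d\geq2$.

\section{Conclusions}

For a chain of integrators on any linear Lie group, we have constructed a
global observer whose estimation error satisfies a prescribed linear
time-invariant equation, in coordinates that the observer computes and keeps
arbitrarily close to the original ones. We have also determined when the
passive observer of Koldychev and Nielsen converges locally along all bounded
trajectories.

The linear equation governs $\eta=Te$; the auxiliary variables $F$ and $T$
satisfy nonlinear equations driven by it. The gain $k(T)$ is bounded along
each solution, but it may be large when the initial error is large. All the
results assume exact measurements, and we have not analysed the effect of
noise.

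\begin{thebibliography}{99}

\bibitem{MHP} R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear
complementary filters on the special orthogonal group,'' \emph{IEEE Trans.
Automat. Control}, vol.~53, no.~5, 2008.

\bibitem{BMR} S.~Bonnabel, P.~Martin, and P.~Rouchon, ``Non-linear
symmetry-preserving observers on Lie groups,'' \emph{IEEE Trans. Automat.
Control}, vol.~54, no.~7, 2009.

\bibitem{LTM} C.~Lageman, J.~Trumpf, and R.~Mahony, ``Gradient-like observers
for invariant dynamics on a Lie group,'' \emph{IEEE Trans. Automat. Control},
vol.~55, no.~2, 2010.

\bibitem{KTML} A.~Khosravian, J.~Trumpf, R.~Mahony, and C.~Lageman,
``Observers for invariant systems on Lie groups with biased input measurements
and homogeneous outputs,'' \emph{Automatica}, vol.~55, 2015.

\bibitem{NGHM} Y.~Ng, P.~van Goor, T.~Hamel, and R.~Mahony, ``Equivariant
systems theory and observer design for second order kinematic systems on
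matrix Lie groups,'' arXiv:2105.04797.

\bibitem{KN} M.~Koldychev and C.~Nielsen, ``Local observers on linear Lie
groups with linear estimation error dynamics,'' \emph{IEEE Trans. Automat.
Control}, vol.~59, no.~10, 2014. We refer to the long version,
arXiv:1310.2575.

\bibitem{Har} P.~Hartman, ``On local homeomorphisms of Euclidean spaces,''
\emph{Bol. Soc. Mat. Mexicana}, vol.~5, 1960.

\bibitem{BB} A.~Barrau and S.~Bonnabel, ``The invariant extended Kalman filter
as a stable observer,'' \emph{IEEE Trans. Automat. Control}, vol.~62, no.~4,
2017.

\bibitem{BAT} S.~Berkane, A.~Abdessameud, and A.~Tayebi, ``Global exponential
angular velocity observer for rigid body systems,'' arXiv:1603.09234.

\bibitem{Sar} I.~Sarras, ``Continuous globally exponential rigid-body angular
velocity estimation from attitude measurements,'' arXiv:1611.05430.

\bibitem{Cha} D.~E. Chang, ``Globally exponentially convergent continuous
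observers for velocity bias and state for invariant kinematic systems on
matrix Lie groups,'' \emph{IEEE Trans. Automat. Control}, vol.~66, no.~7,
2021.

\bibitem{SC} S.~Shanbhag and D.~E. Chang, ``Globally exponentially convergent
observer for systems evolving on matrix Lie groups,'' arXiv:2401.11189.

\bibitem{LS} C.~Liu and Y.~Shen, ``Global observer design for a class of
linear observed systems on groups,'' arXiv:2507.18493.

\bibitem{KSA} D.~Karagiannis, M.~Sassano, and A.~Astolfi, ``Dynamic scaling
and observer design with application to adaptive control,'' \emph{Automatica},
vol.~45, no.~12, 2009.

\bibitem{AOV} A.~Astolfi, R.~Ortega, and A.~Venkatraman, ``A globally
exponentially convergent immersion and invariance speed observer for
mechanical systems with non-holonomic constraints,'' \emph{Automatica},
vol.~46, no.~1, 2010.

\bibitem{Lue} D.~G. Luenberger, ``Observing the state of a linear system,''
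\emph{IEEE Trans. Mil. Electron.}, vol.~8, no.~2, 1964.

\bibitem{AABD} C.~Afri, V.~Andrieu, L.~Bako, and P.~Dufour, ``State and
parameter estimation: a nonlinear Luenberger observer approach,''
arXiv:1511.07687.

\bibitem{BA} P.~Bernard and V.~Andrieu, ``Luenberger observers for
nonautonomous nonlinear systems,'' \emph{IEEE Trans. Automat. Control},
vol.~64, no.~1, 2019.

\bibitem{IRS} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with
prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.},
vol.~7, 2002.

\bibitem{RR} H.~Radjavi and P.~Rosenthal, \emph{Simultaneous
Triangularization}. Springer, 2000.

\bibitem{Bor} A.~Borel, \emph{Linear Algebraic Groups}, 2nd ed. Springer,
1991.

\bibitem{Kna} A.~W. Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed.
Birkh\"auser, 2002.

\bibitem{HN} J.~Hilgert and K.-H. Neeb, \emph{Structure and Geometry of Lie
Groups}. Springer, 2012.

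\bibitem{BtD} T.~Br\"ocker and T.~tom Dieck, \emph{Representations of Compact
Lie Groups}. Springer, 1985.

\end{thebibliography}

\end{document}
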